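\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbf{R}_x}
\newcommand{\M}{\mathbf{M}_x}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Mean-Square Error Bounds\\ for LMS with Online Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming regression becomes cheaper when observations that are already well predicted are discarded. Berberidis, Kekatos, and Giannakis built this rule into the least-mean-squares (LMS) algorithm, and stated finite-sample bounds on its mean-square error for diminishing and constant step sizes. This paper gives a short, self-contained proof of both bounds with their stated constants. Pairing each noise value with its negative yields a scalar recursion for the error, which is then solved by comparison with the exponential series. The proof needs no Hessian, Gaussian integral, Lipschitz estimate, or external convergence theorem. It also removes a logarithmic factor and two moment conditions, and extends to symmetric noise of finite variance.
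\end{abstract}

\section{Introduction}
Large data streams are often redundant, so an online estimator can skip many of its updates at little loss in accuracy. The adaptive-censoring (AC) LMS algorithm of~\cite{bkg} updates only when the prediction error reaches a threshold. Its mean-square error (MSE) is bounded in~\cite[Prop.~2]{bkg}, which is the principal finite-sample result of that work and the subject of this one. The other two propositions of~\cite{bkg} concern different algorithms, and are not treated here.

The only earlier proof known to us is that of~\cite{bkg}, which verifies the hypotheses of a stochastic gradient theorem of Bach and Moulines~\cite{bm}. It computes the Hessian of the expected cost, expands the mean-square difference of two stochastic gradients, and integrates the squared gradient at the optimum. The second of these steps assumes a Lipschitz-type bound, which fails because the censored update jumps at the threshold (Remark~\ref{rem:lip}).

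The approach here is to work with the update directly, drawing on several known ideas. Expanding the squared error over one step goes back to Robbins and Monro~\cite{rm}, and a growth bound on the update is a familiar substitute for Lipschitz conditions; see, e.g.,~\cite{grimmer}. Combining an odd monotone nonlinearity with symmetric noise is the setting of Polyak and Tsypkin~\cite{pt}. MSE rates in that setting appear in~\cite[Thm.~3.2]{jak}, but the $\mathcal{O}(1/n)$ rate there requires the nonlinearity to dominate a linear function, which excludes censoring. Scalar recursions like ours are classically handled by Chung's lemma~\cite{chung}, whose non-asymptotic form in~\cite[Lemma~2.4]{jiang} assumes a contraction at every step. Rescaling such recursions by a power of $n$ is also standard.

Relative to these works, the contribution consists of two elementary observations. The first is the pointwise inequality~\eqref{pair}, which makes the convexity and smoothness calculations of~\cite{bkg} unnecessary. The second is that the growth of the error during the early, non-contracting steps is bounded term by term by the exponential series. This replaces the appeal to~\cite{bm}.

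Section~\ref{sec:problem} states the model and the bounds to be proved. Section~\ref{sec:mse} presents the recursion and its solution, and Section~\ref{sec:concl} concludes. The three propositions are proved in the Appendix.

\emph{Notation.} Vectors and matrices are set in bold. The standard Gaussian density is $\phi$, and $Q(z):=\int_z^\infty\phi(t)\,dt$. We write $\tr$, $\lambda_{\min}$, and $\lambda_{\max}$ for the trace and the extreme eigenvalues, and $1\{\cdot\}$ for an indicator.

\section{Problem Statement and Preliminaries}\label{sec:problem}
An unknown $\bt_o\in\mathbb{R}^p$ is observed through
\begin{equation}
y_n=\x_n^T\bt_o+v_n
\end{equation}
where $\{\x_n\}$ and $\{v_n\}$ are mutually independent i.i.d.\ sequences, and $v_n$ has variance $\sigma^2$. The moment matrices
\[
\R:=\E[\x_n\x_n^T]\succ\mathbf{0},\qquad \M:=\E[(\x_n\x_n^T)^2]=\E[\|\x_n\|_2^2\,\x_n\x_n^T]
\]
are finite, and $L^2:=\lambda_{\max}(\M)$. In~\cite{bkg}, $\M$ is denoted by $\R^2$.

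\subsection{AC-LMS and its MSE Bounds}
Fix a threshold $\tau>0$, and let
\[
\psi(z):=z\,1\{|z|\ge\tau\sigma\}.
\]
This function is odd and nondecreasing, with $|\psi(z)|\le|z|$. From a fixed $\bt_1$ and with step sizes $\mu_n>0$, AC-LMS computes
\begin{equation}\label{aclms}
\bt_n=\bt_{n-1}+\mu_n\x_n\,\psi(y_n-\x_n^T\bt_{n-1}),\qquad n\ge2.
\end{equation}
With $a_n:=\E\|\bt_n-\bt_o\|_2^2$ denoting the MSE, the result to be proved is the following.

\begin{proposition}[{\cite[Prop.~2]{bkg}}]\label{pro:main}
Let $v_n\sim\mathcal{N}(0,\sigma^2)$, $\alpha:=2Q(\tau)\lambda_{\min}(\R)$, and $\Delta:=2\sigma^2\tr(\R)\,(1-Q(\tau)+\tau\phi(\tau))$. If $\mu_n=2/(\alpha n)$, then for all $n\ge1$
\begin{equation}\label{A}
a_n\le\frac{e^{4L^2/\alpha^2}}{n^2}\Big(a_1+\frac{\Delta}{L^2}\Big)+\frac{8\Delta\log n}{\alpha^2n}.
\end{equation}
If $\mu_n=\mu<\alpha/(16L^2)$, then for all $n\ge1$
\begin{equation}\label{B}
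a_n\le2\exp\Big(-\Big(\frac{\alpha\mu}{4}-4L^2\mu^2\Big)n-4L^2\mu^2\Big)\Big(a_1+\frac{\Delta}{L^2}\Big)+\frac{4\mu\Delta}{\alpha}.
\end{equation}
\end{proposition}

The statement in~\cite{bkg} further assumes $\E[\x_n]=\mathbf{0}$ and $\E[\x_n^T\x_n\x_n^T]=\mathbf{0}^T$. Neither condition will be needed.

\section{MSE Analysis via Noise Symmetry}\label{sec:mse}
In this section the noise need not be Gaussian. Suppose only that $v_n$ and $-v_n$ have the same distribution and that $\Pr\{|v_n|\ge\tau\sigma\}>0$, and set
\[
\alpha:=\Pr\{|v_n|\ge\tau\sigma\}\,\lambda_{\min}(\R),\qquad\Delta_0:=\sigma^2\tr(\R).
\]
For Gaussian noise, this is the $\alpha$ of Proposition~\ref{pro:main}.

\subsection{One-Step Recursion}
A single update can move the estimate away from $\bt_o$. However, the updates caused by the noise values $v$ and $-v$ never point away from it on average. Specifically, all real $s$ and $v$ satisfy
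\begin{equation}\label{pair}
s\,[\psi(s+v)+\psi(s-v)]\ \ge\ \tfrac32\,s^2\,1\{|v|\ge\tau\sigma\}.
\end{equation}
The Appendix checks this inequality, and takes its expectation to obtain the next result.

\begin{proposition}\label{pro:step}
For any deterministic step sizes $\mu_n>0$ and all $n\ge2$,
\begin{equation}\label{rec}
a_n\le\big(1-\tfrac32\alpha\mu_n+L^2\mu_n^2\big)\,a_{n-1}+\Delta_0\mu_n^2.
\end{equation}
\end{proposition}

Censoring thus enters the bound only through $\alpha$.

\subsection{Diminishing and Constant Step Sizes}
Solving~\eqref{rec} for the two step size rules gives the following bounds.

\begin{proposition}\label{pro:rates}
If $\mu_n=2/(\alpha n)$, then for all $n\ge1$
\begin{equation}\label{A0}
a_n\le\frac{e^{4L^2/\alpha^2}}{n^2}\Big(a_1+\frac{\Delta_0}{L^2}\Big)+\frac{4\Delta_0(n-1)}{\alpha^2n^2}.
\end{equation}
If $\mu_n=\mu\le\alpha/(2L^2)$, then for all $n\ge1$
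\begin{equation}\label{B0}
a_n\le2e^{-\alpha\mu n}a_1+\frac{\mu\Delta_0}{\alpha}.
\end{equation}
\end{proposition}

Proposition~\ref{pro:main} follows by comparing terms. Bound~\eqref{A0} has no logarithm, while~\eqref{B0} allows a step size eight times as large as~\eqref{B} does.

The two remarks below relate these results to the derivation in~\cite{bkg}. They are not used in the proofs.

\begin{remark}\label{rem:lip}
The mean-square Lipschitz condition used in~\cite{bkg} can fail for every constant. Take $p=1$, $x_n=\pm1$ with equal probability, and $v\sim\mathcal{N}(0,1)$, which meets all hypotheses of~\cite[Prop.~2]{bkg}. For $0<s\le\tau$, the stochastic gradients at $\theta_o-s$ and $\theta_o$ have mean-square difference
\[
\E[(\psi(s+v)-\psi(v))^2]\ge\tau^2\Pr\{\tau-s\le v<\tau\}\ge\tau^2\phi(\tau)\,s
\]
which is not $\mathcal{O}(s^2)$ as $s\to0$. The present proof therefore also closes a gap in the original one.
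\end{remark}

\begin{remark}
The constant $\Delta$ of~\cite{bkg} overestimates $\Delta_*:=\E\|\x_n\psi(v_n)\|_2^2$, which has $Q(\tau)$ in place of $1-Q(\tau)$. The bounds do not depend on this slack: for Gaussian noise, Proposition~\ref{pro:rates} holds with $\Delta_*$ in place of $\Delta_0$. Indeed, after scaling to $\sigma=1$,
\begin{align*}
s\,\E\psi(s+v)&=s^2g(s)+sg'(s)\ge2Q(\tau)s^2,\\
\E\psi^2(s+v)&=1+s^2-e^{-s^2/2}\,\E[v^2\cosh(sv)1\{|v|<\tau\}]\le\E\psi^2(v)+\tfrac32s^2
\end{align*}
where $g(s):=Q(\tau-s)+Q(\tau+s)$, whose derivative $\phi(\tau-s)-\phi(\tau+s)$ has the sign of $s$ (cf.~\cite{bkg}). Hence~\eqref{rec} holds with $\Delta_*$ and the factor $1-2\alpha\mu_n+\frac32L^2\mu_n^2$. For the constant step size, this factor is again at most $1-\alpha\mu$. The coefficient in~\eqref{u} becomes $1-2/n+3\kappa/(2n^2)$, which is at most $\max\{1,\kappa/n\}$ for $n\ge2$, and at most $3\kappa/2$ for $n=1$. The only effect on the proof is to replace $P_1$ by $\frac32P_1\le\kappa^m/m!+\kappa^{m-1}/(m-1)!\le e^\kappa$.
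\end{remark}

\section{Concluding Remarks}\label{sec:concl}
Both MSE bounds for AC-LMS follow from one pointwise inequality and one scalar recursion. Apart from independence and finite variance, the only property of the noise behind the recursion is symmetry. The argument relies on deterministic step sizes, so it does not cover the recursive least-squares variant in~\cite{bkg}, whose matrix step size depends on past censoring decisions.

\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{pro:step}]
Both sides of~\eqref{pair} are even in $s$ and in $v$, so let $s,v\ge0$. The bracket equals $\psi(v+s)-\psi(v-s)\ge0$, which settles the case $v<\tau\sigma$. Let $v\ge\tau\sigma$. If $|v-s|\ge\tau\sigma$, the bracket is $2s$. Otherwise $s<v+\tau\sigma\le2v$, and the bracket is $v+s\ge3s/2$. This proves~\eqref{pair}.

Put $\bz_n:=\bt_o-\bt_n$ and $s_n:=\x_n^T\bz_{n-1}$, so that $\bz_n=\bz_{n-1}-\mu_n\x_n\psi(s_n+v_n)$ by~\eqref{aclms}. Since $|\psi(z)|\le|z|$,
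\[
\|\bz_n\|_2^2\le\|\bz_{n-1}\|_2^2-2\mu_ns_n\psi(s_n+v_n)+\mu_n^2\|\x_n\|_2^2(s_n+v_n)^2.
\]
Here $\bz_{n-1}$, $\x_n$, and $v_n$ are independent, and all terms are integrable by induction on $n$. Replacing $v_n$ by $-v_n$ leaves expectations unchanged, so~\eqref{pair} gives
\[
2\,\E[s_n\psi(s_n+v_n)]\ge\tfrac32\Pr\{|v_n|\ge\tau\sigma\}\,\E[\bz_{n-1}^T\R\bz_{n-1}]\ge\tfrac32\alpha\,a_{n-1}.
\]
Since $\E v_n=0$, we also have
\[
\E[\|\x_n\|_2^2(s_n+v_n)^2]=\E[\bz_{n-1}^T\M\bz_{n-1}]+\Delta_0\le L^2a_{n-1}+\Delta_0.
\]
The last three displays yield~\eqref{rec}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:rates}]
For $\mu_n=2/(\alpha n)$, set $\kappa:=4L^2/\alpha^2$, $b:=\Delta_0/L^2$, and $u_n:=n^2a_n$. As $(n+1)^2-3(n+1)\le n^2-n$, recursion~\eqref{rec} gives
\begin{equation}\label{u}
u_{n+1}\le\Big(1-\frac1n+\frac1n\cdot\frac{\kappa}{n}\Big)u_n+\kappa b\le\max\Big\{1,\frac{\kappa}{n}\Big\}\,u_n+\kappa b.
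\end{equation}
Let $m:=\lfloor\kappa\rfloor$ and $P_k:=\prod_{j\ge k}\max\{1,\kappa/j\}$, so that $P_k=1$ for $k>m$. Iterating~\eqref{u},
\[
u_n\le P_1a_1+b\sum_{k=2}^n\kappa P_k.
\]
Now $P_1=\kappa^m/m!\le e^\kappa$, while for $2\le k\le m$
\[
\kappa P_k=\frac{\kappa^{m-k+2}}{k(k+1)\cdots m}\le\frac{\kappa^{m-k+2}}{(m-k+2)!}.
\]
The right-hand sides are distinct terms of the series for $e^\kappa$, and each summand with $k>m$ equals $\kappa$. Hence $u_n\le e^\kappa(a_1+b)+\kappa b(n-1)$, which is~\eqref{A0}.

For constant $\mu\le\alpha/(2L^2)$, recursion~\eqref{rec} gives $a_n\le(1-\alpha\mu)a_{n-1}+\Delta_0\mu^2$. From $\M-\R\R=\E[(\x_n\x_n^T-\R)^2]\succeq\mathbf{0}$ we get $\alpha\le L$, and so $\alpha\mu\le1/2$. Summing the geometric series,
\[
a_n\le(1-\alpha\mu)^{n-1}a_1+\frac{\mu\Delta_0}{\alpha}\le2e^{-\alpha\mu n}a_1+\frac{\mu\Delta_0}{\alpha}
\]
which is~\eqref{B0}.
\end{IEEEproof}

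\begin{IEEEproof}[Proof of Proposition~\ref{pro:main}]
Since $Q(\tau)\le1/2$, we have $\Delta_0\le\Delta$. Then~\eqref{A0} implies~\eqref{A} because $(n-1)/n\le\log n$. Likewise,~\eqref{B0} implies~\eqref{B}, whose exponent equals $-\alpha\mu n/4+4L^2\mu^2(n-1)\ge-\alpha\mu n$.
\end{IEEEproof}

\end{document}
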